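# Sharp Uniqueness Thresholds for Large Solutions with Nonconvex Gradient Terms and Oscillating Weights in the Power Blow-up Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large solutions of
$$-\Delta u+b(x)\,h(|\nabla u|)+a(x)\,u=f(x)$$
in a smooth bounded domain of $\mathbb R^N$, without assuming that $h$ is convex. Here $f$ is bounded, $h(s)/s^q\to1$ at infinity, $|h'(s)|\le Ls^{q-1}$, and $a,b$ are comparable to the powers $d^\alpha,d^\beta$ of the boundary distance. The exponents satisfy $1<q\le2$, $\beta\ge0$, $q<\beta+2$ and $-2<\alpha\le0$. Let $m$ be the lower limit of $sh'/h$ at infinity, and let $K$ be the ratio of the upper and lower boundary limits of $b/d^\beta$. When the local averages of $b/d^\beta$ converge at the boundary, we prove that the large solution is unique if
$$q-(q-m)\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2>1 .$$
For $N\ge2$ and any bounds $m,K$ satisfying the strict reverse inequality, we construct an equation of this class with uncountably many large solutions, all with the same leading asymptotics. For increasing $h$ the critical ratio is therefore $(\sqrt q+\sqrt{q-1})^4$. Without the averaging condition, uniqueness holds if $N=1$, if $h(s)/s$ is nondecreasing, or if $h(s)-s^q=o(s^r)$ for an explicit $r$. For $N\ge2$, the power $s$ in $h(s)/s$ cannot be lowered, and $o(s^r)$ cannot be replaced by $O(s^r)$.

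## 1. Introduction

### 1.1. Historical Background and State of the Art

Lasry and Lions [10] proved that $-\Delta u+|\nabla u|^q+\lambda u=f$, with $1<q\le2$, $\lambda>0$ and bounded $f$, has exactly one solution that blows up on the boundary. This solution is the value function of a control problem with state constraints. Their uniqueness proof first shows that any two solutions satisfy $v/u\to1$. It then uses convexity of the gradient term to compare $v$ with a multiple of $u$.

Bandle and Giarrusso [2] studied boundary asymptotics with more general zeroth-order terms. Porretta and Véron [15] obtained gradient asymptotics, and uniqueness for zeroth-order terms that need not be convex. Birindelli, Galise and Ishii [4] recently carried the Lasry–Lions argument over to degenerate operators. In these works the gradient term is a power. For equations without gradient terms, Dong, Kim and Safonov [6] derived uniqueness from two-sided bounds, and [8, 11] weaken the convexity required of the absorption.

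The closest work to ours is that of Covei [5], who considers
$$
\begin{cases}
\mathcal Lu:=-\Delta u+b(x)\,h(|\nabla u|)+a(x)\,u-f(x)=0&\text{in }\Omega,\\
u(x)\to+\infty&\text{as }d(x):=\operatorname{dist}(x,\partial\Omega)\to0 .
\end{cases}\tag{1.1}
$$
There $h$ is a strictly convex function comparable to $s^q$, and $b/d^\beta$ may oscillate between two positive limits $b_1\le b_2$. Existence, uniqueness and boundary asymptotics are stated in that setting.

### 1.2. Limitations of Existing Results

The combination of a general $h$ with an oscillating $b$ raises two questions.

**Question 1: Is convexity needed?** The uniqueness proof in [5] passes from $u-v=o(d^{-\gamma})$, where $\gamma$ is the blow-up exponent, to $u=v$ by the maximum principle alone. If this step were valid, the shape of $h$ would be irrelevant.

**Question 2: Does the ratio $b_2/b_1$ matter?** In [5] it affects only the constants in the boundary estimates.

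We know of no earlier example of nonuniqueness for (1.1) in this range of exponents, and of no earlier criterion that couples the shape of $h$ with the oscillation of $b$.

### 1.3. Main Contributions

All results are proved under Assumptions 2.1–2.3, which exclude logarithmic blow-up.

1. **Asymptotics** (Theorem 2.6). Any two large solutions have ratio tending to $1$. They have an exact blow-up constant if and only if $b$ has a *boundary mean*.
2. **Uniqueness** (Theorem 2.7). We give three criteria, none of which requires $h$ to be convex or monotone.
3. **Nonuniqueness** (Theorem 2.8). In every smooth bounded domain of dimension $N\ge2$, we construct $h$ and $b$ for which (1.1) has uncountably many solutions. The examples reach the thresholds of Theorem 2.7. They also show that the step in Question 1 is not valid in general.

### 1.4. Methodology: The Effective Elasticity

The following heuristic guides the proofs. The difference $w$ of two solutions solves a linear equation whose drift is proportional to the elasticity $sh'(s)/h(s)$ at $s=|\nabla u|$. If the elasticity has average $E$ with respect to the measure $\Delta u\,dx$, then $|\nabla w|$ behaves like $|\nabla u|^E$. Since $w=o(u)$, a second solution should be impossible for $E>1$ and possible for $E<1$.

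In one dimension the chain rule forces $E=q$. In higher dimensions, tangential oscillations of $b$ can resonate with those of $h$ and lower $E$. We compute exactly how far.

The lower bound uses the div–curl lemma of Murat and Tartar [13, 16], and the matching example is a laminate. This pairing is the translation method from the theory of composites [12]. We also use periodic correctors [3] and boundary rescaling as in [15]. Nonuniqueness produced by increasingly fine oscillations of coefficients goes back, for linear nondivergence equations, to Nadirashvili [14].

### 1.5. Structure of the Paper

Section 2 contains the assumptions and statements. Section 3 constructs barriers, and Section 4 treats boundary asymptotics. Section 5 proves uniqueness, Section 6 builds the examples, and Section 7 concludes.

## 2. Mathematical Framework and Assumptions

**Assumption 2.1 (Domain and exponents).** $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded domain with $C^\infty$ boundary, and
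$$1<q\le2,\qquad\beta\ge0,\qquad q<\beta+2,\qquad-2<\alpha\le0 .$$

Near $\partial\Omega$ we write $\mathbf n=-\nabla d$. We set
$$\gamma=\frac{\beta-q+2}{q-1}>0,\qquad\kappa=\gamma+1=\frac{\beta+1}{q-1}>1,\qquad r=\frac{\beta-\alpha}{\kappa}\ge0 .$$

**Assumption 2.2 (Hamiltonian).** $h\in C^1([0,\infty))$, $h(s)/s^q\to1$ as $s\to\infty$, and for some $L\ge1$,
$$L^{-1}s^q\le h(s)\le Ls^q,\qquad|h'(s)|\le Ls^{q-1}\qquad(s\ge0).$$

**Assumption 2.3 (Weights and source).** $a,b,f\in C^\infty(\Omega)$, $f$ is bounded, and $a/d^\alpha$ lies between two positive constants. Moreover $b>0$ and
$$0<b_1:=\liminf_{d\to0}\frac b{d^\beta}\le b_2:=\limsup_{d\to0}\frac b{d^\beta}<\infty .$$

A *large solution* is a function $u\in C^2(\Omega)$ satisfying (1.1).

**Remark 2.4 (Comparison with [5]).** The paper [5] also assumes that $\Omega,a,b$ are convex and $f$ is concave. We assume none of this, and the weights in our examples are not convex. A positive convex function cannot tend to zero on all of $\partial\Omega$, so the hypotheses of [5] already force $\alpha\le0$.

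**Definition 2.5.** The *lower elasticity* of $h$ is
$$m(h)=\liminf_{s\to\infty}\frac{sh'(s)}{h(s)}\in(-\infty,q].$$
The weight $b$ has *boundary mean* $b_0$ if, for every $\rho\in(0,1)$, the average of $b/d^\beta$ over $B_{\rho d(x)}(x)$ tends to $b_0$ as $d(x)\to0$. For $m\le q$ and $K\ge1$, put
$$c(K)=\frac{4\sqrt K}{(1+\sqrt K)^2},\qquad
\mathcal E(m,K)=m+(q-m)\,c(K)=q-(q-m)\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2 .$$

The function $\mathcal E$ is nondecreasing in $m$ and nonincreasing in $K$.

### 2.1. Statement of Main Results

**Theorem 2.6 (Existence and asymptotics).** *Under Assumptions 2.1–2.3 a large solution exists, and any two large solutions satisfy $v/u\to1$ as $d\to0$. The function $d^\gamma u$ has a limit as $d\to0$ if and only if $b$ has a boundary mean $b_0$. In that case*
$$d^\gamma u\to\xi_0:=\frac1\gamma\Big(\frac\kappa{b_0}\Big)^{1/(q-1)},\qquad d^\kappa\nabla u-\gamma\xi_0\,\mathbf n\to0 .\tag{2.1}$$

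The constant $\xi_0$ is the one found in [5] when $b/d^\beta$ converges.

**Theorem 2.7 (Uniqueness).** *Under Assumptions 2.1–2.3 the large solution is unique in each of the following cases:*

*(i) $h(s)=h_0(s)+o(s^r)$ as $s\to\infty$, where $h_0(s)/s$ is nondecreasing for large $s$;*

*(ii) $N=1$;*

*(iii) $b$ has a boundary mean and $\mathcal E\big(m(h),\,b_2/b_1\big)>1$.*

Since $\mathcal E(m,1)=q$, case (iii) covers every $h$ in Assumption 2.2 when $b/d^\beta$ has a limit.

**Theorem 2.8 (Nonuniqueness).** *Let $N\ge2$, and fix any $\Omega,q,\alpha,\beta,a,f$ as in Assumptions 2.1 and 2.3. Let $b_*\in C^\infty(\Omega)$ be positive and equal to $d^\beta$ near $\partial\Omega$. Let $m<q$, $K>1$, $\varepsilon>0$, and let $E$ satisfy*
$$\mathcal E(m,K)<E<1,\qquad E\ge-\frac{1+\alpha}\kappa .\tag{2.2}$$
*Then there are $h$ and $b$ satisfying Assumptions 2.2 and 2.3 such that:*

1. *$h\in C^\infty(0,\infty)$, $sh'(s)>m\,h(s)$, and $|h(s)-s^q|\le\varepsilon s^{q-1+E}$ for all $s>0$;*
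2. *$K^{-1/2}\le b/b_*\le K^{1/2}$ in $\Omega$, and $b$ has boundary mean $1$;*
3. *problem (1.1) has uncountably many solutions, and all of them satisfy (2.1) with $b_0=1$.*

A number $E$ as in (2.2) exists whenever $\mathcal E(m,K)<1$, because $-(1+\alpha)<1<\kappa$.

**Corollary 2.9 (Three sharp thresholds).** *Let $N\ge2$, fix $\Omega,q,\alpha,\beta,a,f,b_*$ as in Theorem 2.8, and consider pairs $(h,b)$ satisfying Assumptions 2.2 and 2.3.*

*(a) Among pairs with $h$ increasing and $b$ having a boundary mean, uniqueness holds if*
$$b_2/b_1<K_q:=\big(\sqrt q+\sqrt{q-1}\big)^4 .$$
*For every $K>K_q$ it fails for such a pair with $b_2/b_1\le K$.*

*(b) Let $m\le q$. Uniqueness holds for all pairs with $h(s)/s^m$ nondecreasing if and only if $m\ge1$.*

*(c) Uniqueness holds for all pairs with $h(s)-s^q=o(s^r)$ at infinity. For every $\varepsilon>0$ it fails for a pair with $|h(s)-s^q|\le\varepsilon s^r$ and $|b/b_*-1|\le\varepsilon$ everywhere.*

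*Proof.* The positive statements follow from Theorem 2.7 and the negative ones from Theorem 2.8. For (a), take $m=0$ and note that $\mathcal E(0,K)$ is strictly decreasing in $K$, with $\mathcal E(0,K_q)=1$. For (b), note that $\mathcal E(m,K)\to m$ as $K\to\infty$. For (c), take $K=1+\varepsilon$ and $E=-(1+\alpha)/\kappa$, so that $q-1+E=r$. Then choose $m$ so negative that $\mathcal E(m,K)<E$. ∎

**Remark 2.10 (A concrete case).** Consider $-\Delta u+b(x)h(|\nabla u|)+u=0$ in the unit disk, with $q=3/2$ and $\alpha=\beta=0$. Then $r=0$ and $K_q=7+4\sqrt3$. By (c), there can be uncountably many large solutions although
$$\sup|b-1|\le\varepsilon,\qquad\sup_{s\ge0}|h(s)-s^{3/2}|\le\varepsilon .$$
By Theorem 2.7, undoing either of these two perturbations restores uniqueness.

## 3. Preliminaries and Barrier Construction

### 3.1. Standard Tools

Write $\Omega_\rho=\{x\in\Omega:d(x)>\rho\}$. We use four standard facts.

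**(F1) Comparison.** Let $D\Subset\Omega$ be open and $z,z'\in C^2(D)\cap C(\overline D)$. If $\mathcal Lz\le\mathcal Lz'$ in $D$ and $z\le z'$ on $\partial D$, then $z\le z'$ in $D$. Indeed, at a positive interior maximum of $z-z'$ the gradient terms cancel, and $a>0$ gives a contradiction.

**(F2) Gradient estimate** [9, Chapter 4]. If $z\in C^2(B_2)$, $|z|\le M$ and $|\Delta z|\le M(1+|\nabla z|^2)$, then $|\nabla z|\le C(M,N)$ in $B_1$. With the interior $W^{2,p}$ and Schauder estimates, this makes locally bounded families of solutions of $\mathcal Lz=0$ precompact in $C^2_{\rm loc}$.

**(F3) Dirichlet problem** [1]. For small $\rho>0$, the equation $\mathcal Lz=0$ has a classical solution in $\Omega_\rho$ with any smooth boundary data. The result of [1] applies because the nonlinearity is $C^1$, it grows at most quadratically in the gradient, and suitable constants are ordered sub- and supersolutions.

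**(F4) Linear theory** [7, Theorems 9.1, 9.6, 9.13, 9.15]. Consider $-\Delta+\mathbf c\cdot\nabla+c_0$ with bounded coefficients and $c_0\ge0$, and let $N<p<\infty$. The weak and strong maximum principles hold for $W^{2,p}$ functions. The Dirichlet problem in a ball is solvable in $W^{2,p}\cap W_0^{1,p}$, with an estimate that depends on the coefficients only through their bounds.

### 3.2. Explicit Barriers

**Lemma 3.1 (Two-sided bounds).** *There is $C$ such that, for all small $\rho\ge0$, every solution of $\mathcal Lz=0$ in $\Omega_\rho$ satisfies $z\le C(d-\rho)^{-\gamma}$. A large solution exists, and every large solution satisfies $u\ge C^{-1}d^{-\gamma}-C$.*

*Proof.* Fix a small $\delta_0>0$ and let $0\le\rho\le\delta_0/2$. Note that $\inf a>0$ and $\beta-q\kappa=-\gamma-2$.

**Step 1: Upper barrier.** Let $\tilde d$ be smooth, equal to $d$ where $d\le\delta_0$, and at least $\delta_0$ elsewhere. Put $\overline z=C_1(\tilde d-\rho)^{-\gamma}+C_2$. Where $\rho<d\le\delta_0$ we have $b\ge c(d-\rho)^\beta$, so
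$$\mathcal L\overline z\ge(cC_1^q-CC_1)(d-\rho)^{-\gamma-2}+aC_2-f .$$
Taking $C_1$ and then $C_2$ large, independently of $\rho$, gives $\mathcal L\overline z\ge0$ throughout $\Omega_\rho$. Apply (F1) with the barrier for $\rho'>\rho$ and let $\rho'\downarrow\rho$. This proves the upper bound.

**Step 2: Lower barrier.** Fix $0<\mu<\min\{1,\alpha+2\}$. In $\{d<\delta_0\}$ put
$$g=(d+\rho)^{-\gamma}(1-d^\mu),\qquad R=(d+\rho)^{-\gamma}\big((d+\rho)^{-2}+d^{\mu-2}\big).$$
As a function of $d$, $g$ satisfies $g''\ge cR$ and $|g'|\le C\delta_0R$. Also $ag\le C\delta_0^{\alpha+2-\mu}R$. Hence $\Delta g-ag\ge cR$ if $\delta_0$ is small. Furthermore,
$$d^\beta|g'|^q\le C(d+\rho)^{-\gamma-2}+C(d+\rho)^{-\gamma}d^{q\mu-2}\le CR .$$
Let $C_0=\sup|f|/a$. Since $q>1$, the function $\underline z_\rho=c_1g-C_0-c_1\delta_0^{-\gamma}$ is a subsolution in $\{d<\delta_0\}$ for some small $c_1>0$ independent of $\rho$.

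Evaluating the equation at a minimum point shows that every large solution satisfies $u\ge-C_0$. For $\rho>0$ the function $\underline z_\rho$ is bounded, so (F1) gives $u\ge\underline z_\rho$. Letting $\rho\to0$ proves the lower bound.

**Step 3: Existence.** For small $\rho>0$, solve $\mathcal Lz=0$ in $\Omega_\rho$ with $z=\underline z_0$ on $\partial\Omega_\rho$. Then $z\ge-C_0$, and hence $z\ge\underline z_0$ in $\{\rho<d<\delta_0\}$. By Step 1 and (F2), a subsequence converges to a large solution as $\rho\to0$. ∎

## 4. Boundary Asymptotics

### 4.1. Rescaling

Let $x_j\in\Omega$ with $d_j=d(x_j)\to0$. Write $\mathbb H=\{y_N>0\}$ and $\mathbf e=(0,\dots,0,1)$. Choose orthogonal matrices $O_j$ with $O_j\mathbf e=\nabla d(x_j)$, and put $\iota_j(y)=x_j+d_jO_j(y-\mathbf e)$. Then $d\circ\iota_j/d_j\to y_N$ locally uniformly in $\mathbb H$. For a large solution $u$, set
$$u_j=d_j^\gamma\,u\circ\iota_j,\qquad b^{(j)}=d_j^{-\beta}\,b\circ\iota_j,\qquad h_j(s)=d_j^{q\kappa}h(d_j^{-\kappa}s).$$
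Since $\alpha>-2$, Lemma 3.1 gives
$$\Delta u_j=b^{(j)}h_j(|\nabla u_j|)+o(1)\quad\text{locally uniformly in }\mathbb H .\tag{4.1}$$
By (F2), the gradients $\nabla u_j$ are locally bounded. As the sequence $x_j$ was arbitrary,
$$|\nabla u|\le Cd^{-\kappa}\quad\text{in }\Omega .\tag{4.2}$$

It follows that $u_j$ is bounded in $W^{2,p}_{\rm loc}$ for every $p<\infty$. Along a subsequence, $u_j\to\bar u$ in $C^1_{\rm loc}$ and $b^{(j)}\rightharpoonup\bar b\ge b_1y_N^\beta$ weakly-$*$ on compact sets. Since $h_j(s)\to s^q$ locally uniformly,
$$\Delta\bar u=\bar b\,|\nabla\bar u|^q,\qquad C^{-1}y_N^{-\gamma}\le\bar u\le Cy_N^{-\gamma}\quad\text{in }\mathbb H .\tag{4.3}$$
By Lebesgue's differentiation theorem, $b$ has boundary mean $b_0$ if and only if every such limit $\bar b$ equals $b_0y_N^\beta$.

### 4.2. Proof of Theorem 2.6

Existence is part of Lemma 3.1.

**Step 1: The ratio of two solutions.** Suppose that $\Lambda=\limsup_{d\to0}v/u>1$. This number is finite by Lemma 3.1. Rescale both solutions along a sequence that realizes it. Then $z=\Lambda\bar u-\bar v$ is nonnegative, $z(\mathbf e)=0$, and
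$$\Delta z=\bar b\big(|\Lambda\nabla\bar u|^q-|\nabla\bar v|^q\big)-(\Lambda^q-\Lambda)\,\bar b\,|\nabla\bar u|^q .$$
The first term on the right has the form $\mathbf c\cdot\nabla z$ with $\mathbf c$ locally bounded. The strong maximum principle gives $z\equiv0$, and then the identity gives $\nabla\bar u\equiv0$. This contradicts (4.3). By symmetry, $v/u\to1$.

**Step 2: The exact constant.** For $\xi>0$, the function $\xi y_N^{-\gamma}$ solves the equation in (4.3) exactly when $\bar b=\kappa(\gamma\xi)^{1-q}y_N^\beta$. So if $d^\gamma u\to\xi$, then $b$ has boundary mean $\kappa(\gamma\xi)^{1-q}$.

Conversely, let $b$ have boundary mean $b_0$. Then the rescaled limits of $u$ and of $\xi_0d^{-\gamma}$ solve the same equation, and Step 1 applies to this pair in either order. Hence $d^\gamma u\to\xi_0$. The gradient statement follows from the $C^1_{\rm loc}$ convergence of $u_j$. ∎

## 5. Uniqueness

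### 5.1. A Lower Bound for the Effective Elasticity

We keep the notation of Section 4.1 and write
$$\mathcal B=B_{1/2}(\mathbf e),\qquad e_j(s)=\frac{sh_j'(s)}{h_j(s)},\qquad m=m(h),\qquad K=\frac{b_2}{b_1}.$$
In rescaled coordinates, $\mathbf n$ denotes the constant vector $-\mathbf e$.

**Lemma 5.1 (Compensated compactness).** *Let $\varphi_j\in C^2(\overline{\mathcal B})$ be bounded in $W^{2,p}(\mathcal B)$ for all $p<\infty$. Suppose that $\varphi_j\to\bar u(y_N)$ in $C^1(\overline{\mathcal B})$, where $P:=-\bar u'>0$ on $\overline{\mathcal B}$. Suppose also that $T_j:=\Delta\varphi_j=b^{(j)}P^q+o(1)$ uniformly. Then every weak limit of $e_j(|\nabla\varphi_j|)\,T_j$ is at least $\mathcal E(m,K)\,\bar u''$. If $N=1$, it equals $q\,\bar u''$.*

*Proof.* Weak limits are taken in $L^2(\mathcal B)$. Put
$$P_j=|\nabla\varphi_j|,\qquad g_j=e_j(P_j)-m,\qquad\mathbf z_j=\nabla\partial_{\mathbf n}\varphi_j,\qquad\Phi_j(s)=\int_1^s(e_j(t)-m)\,dt .$$
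The functions $g_j$ are uniformly bounded, and $g_j\ge-o(1)$. Since $\nabla\varphi_j/P_j\to\mathbf n$ uniformly, $\nabla P_j-\mathbf z_j\to0$ in $L^p$ for all $p<\infty$.

Integrate $e_j(t)=t(\log h_j)'(t)$ by parts and use $h_j(t)\to t^q$. This gives
$$\Phi_j(P_j)\to(q-m)(P-1)\quad\text{uniformly in }\mathcal B .\tag{5.1}$$

**Step 1: The chain rule.** We have $\nabla\big(\Phi_j(P_j)\big)=g_j\nabla P_j$ and $\partial_{\mathbf n}P=\bar u''$. Thus (5.1) yields
$$g_j\,\mathbf z_j\cdot\mathbf n\rightharpoonup(q-m)\,\bar u'' .\tag{5.2}$$
Also $T_j\rightharpoonup\bar u''$. If $N=1$, then $\mathbf z_j\cdot\mathbf n=T_j$, and the proof is complete.

**Step 2: The div–curl identity.** The field $\mathbf F_j=T_j\mathbf n-\mathbf z_j$ is divergence free in the sense of distributions. It converges weakly to $0$, because $\bar u$ depends only on $y_N$. By (5.1),
$$g_j\nabla P_j\cdot\mathbf F_j=\operatorname{div}\big(\Phi_j(P_j)\,\mathbf F_j\big)\to0$$
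in distributions. The left side is bounded in $L^2$, so
$$g_j\big(T_j\,\mathbf z_j\cdot\mathbf n-|\mathbf z_j|^2\big)\rightharpoonup0 .\tag{5.3}$$

**Step 3: A pointwise inequality.** Define the continuous positive functions
$$T^-=b_1y_N^\beta P^q,\qquad T^+=b_2y_N^\beta P^q,\qquad\Lambda=4\big(\sqrt{T^-}+\sqrt{T^+}\big)^{-2}.$$
Then $\Lambda\sqrt{T^-T^+}=c(K)$. For $T\in[T^-,T^+]$ and $\mathbf z\in\mathbb R^N$,
$$c(K)\,\mathbf z\cdot\mathbf n+\Lambda\big(T\,\mathbf z\cdot\mathbf n-|\mathbf z|^2\big)\le\frac{(c(K)+\Lambda T)^2}{4\Lambda}=\Big(\frac{\sqrt{T^-T^+}+T}{\sqrt{T^-}+\sqrt{T^+}}\Big)^2\le T .$$
The last inequality is equivalent to $(\sqrt T-\sqrt{T^-})(\sqrt T-\sqrt{T^+})\le0$.

Since $T^--o(1)\le T_j\le T^++o(1)$, the functions
$$R_j=T_j-c(K)\,\mathbf z_j\cdot\mathbf n-\Lambda\big(T_j\,\mathbf z_j\cdot\mathbf n-|\mathbf z_j|^2\big)$$
satisfy $R_j\ge-o(1)$. They are bounded in $L^2$, and $g_jR_j\ge-o(1)(1+|R_j|)$. So every weak limit of $g_jR_j$ is nonnegative. By (5.2) and (5.3), every weak limit of $g_jT_j$ is at least $c(K)(q-m)\bar u''$. Adding $mT_j\rightharpoonup m\bar u''$ proves the lemma. ∎

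### 5.2. Proof of Theorem 2.7

Suppose that $u,v$ are large solutions and that $w=v-u$ is positive somewhere.

**Step 1: Contact points.** By Theorem 2.6, $w=o(u)$ at the boundary. For $\tau>0$, the function $w-\tau u$ therefore attains its maximum $M_\tau$ at some $x_\tau\in\Omega$. For small $\tau$ we have $M_\tau\ge2c_0$, with $c_0>0$ fixed.

Moreover $d(x_\tau)\to0$ as $\tau\to0$. Otherwise $w$ would have a positive interior maximum, and there $\Delta w=aw>0$, which is impossible.

**Step 2: Case (i).** Put $s=|\nabla u(x_\tau)|$. At $x_\tau$ we have $\nabla v=(1+\tau)\nabla u$, and so
$$0\ge\Delta v-(1+\tau)\Delta u=b\big[h((1+\tau)s)-(1+\tau)h(s)\big]+aM_\tau+\tau f .$$
For small $\tau$ this gives
$$b\big[h((1+\tau)s)-(1+\tau)h(s)\big]\le-c_0a\le-c\,d^\alpha\quad\text{at }x_\tau .\tag{5.4}$$
If $s$ stayed bounded along a sequence $\tau\to0$, the left side would tend to $0$, which is impossible because $\alpha\le0$. Hence $s\to\infty$.

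The contribution of $h_0$ to the left side of (5.4) is then nonnegative. By (4.2), the contribution of $h-h_0$ is $o(d^{\beta-\kappa r})=o(d^\alpha)$. This contradicts (5.4).

**Step 3: Linearization in cases (ii) and (iii).** Let $H(\mathbf p)=h(|\mathbf p|)$. Then
$$-\Delta w+\mathbf c\cdot\nabla w+aw=0,\qquad\mathbf c=b\int_0^1\nabla H(\nabla u+t\nabla w)\,dt,$$
and $|\mathbf c|\le C/d$ by (4.2). The function $z=u+(M_\tau-w)/\tau$ is nonnegative and vanishes at $x_\tau$. Near $\partial\Omega$, where $u>0$, it satisfies
$$-\Delta z+\mathbf c\cdot\nabla z+az\ge\mathbf c\cdot\nabla u-\Delta u .$$
Rescale at $x_j=x_{\tau_j}$, where $\tau_j\to0$. In $\mathcal B$ we obtain
$$-\Delta z_j+\mathbf c_j\cdot\nabla z_j+a^{(j)}z_j\ge F_j:=\mathbf c_j\cdot\nabla u_j-\Delta u_j,\qquad z_j\ge0,\qquad z_j(\mathbf e)=0 .\tag{5.5}$$
Here $0\le a^{(j)}\to0$ uniformly, and $\mathbf c_j,F_j$ are uniformly bounded. Along a subsequence, $\mathbf c_j\rightharpoonup\bar{\mathbf c}$, $F_j\rightharpoonup F$, and $u_j,v_j$ converge to the same limit $\bar u$.

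**Step 4: Positivity of $F$.** In case (iii), $\bar u=\xi_0y_N^{-\gamma}$. In case (ii), $\bar u$ is a positive convex function of one variable that tends to $0$ at infinity. In both cases $\bar u=\bar u(y_N)$, $\bar u'<0$, and $\bar u''=\bar b|\bar u'|^q>0$.

By (4.1), Lemma 5.1 applies to $\varphi_j^t=(1-t)u_j+tv_j$ for each $t\in[0,1]$. Since $\nabla\varphi^t_j-\nabla u_j\to0$ uniformly,
$$\mathbf c_j\cdot\nabla u_j=\int_0^1e_j(|\nabla\varphi_j^t|)\,\Delta\varphi_j^t\,dt+o(1).$$
Test against nonnegative functions and apply Fatou's lemma in $t$. We obtain $F\ge(q-1)\bar u''$ in case (ii) and $F\ge(\mathcal E(m,K)-1)\bar u''$ in case (iii). Thus $F>0$ almost everywhere.

**Step 5: Conclusion.** Let $\psi_j$ solve $-\Delta\psi_j+\mathbf c_j\cdot\nabla\psi_j+a^{(j)}\psi_j=F_j$ in $\mathcal B$, with zero boundary values. By (5.5), $\psi_j\le z_j$, so $\psi_j(\mathbf e)\le0$.

By (F4), a subsequence converges in $C^1(\overline{\mathcal B})$ to a solution of $-\Delta\psi+\bar{\mathbf c}\cdot\nabla\psi=F>0$ with zero boundary values. The strong maximum principle gives $\psi(\mathbf e)>0$, a contradiction. ∎

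**Remark 5.2 (Convex Hamiltonians).** Let $h$ be $C^1$, convex and comparable to $s^q$, but do not assume that $h(s)/s^q$ converges. The bound on $h'$ is then automatic, and a subsequence of $h_j$ converges to a convex function $\bar h$ comparable to $s^q$. Such an $\bar h$ is not linear near $0$, so $\bar h(\Lambda s)>\Lambda\bar h(s)$ for $\Lambda>1$ and $s>0$. Step 1 of Section 4.2 and Steps 1–2 above therefore still apply. This proves the uniqueness asserted in [5] when $\gamma>0$ and the data are smooth.

## 6. Construction of Multiple Solutions

### 6.1. The Periodic Cell

A *cell function* is a smooth function of $(X,Y)\in\mathbb R^2$ that is $1$-periodic in each variable and does not depend on $X$ where $\operatorname{dist}(Y,\mathbb Z)\ge1/4$. The next lemma is modelled on the equality case in Step 3 of Lemma 5.1.

**Lemma 6.1 (An almost optimal laminate).** *Let $m<q$, $K>1$ and $E>\mathcal E(m,K)$. There exist cell functions $V$ and $W<0$, and a smooth $1$-periodic function $e$ with mean $q$ and $\min e>m$, such that $T=1+\Delta V$ satisfies*
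$$K^{-1/2}<T<K^{1/2},\qquad T\,e(Y+V_Y)-\Delta W<E\qquad\text{on }\mathbb R^2 .\tag{6.1}$$

*Proof.* **Step 1: The tangential profile.** Put $\sigma_\pm=(K^{\pm1/2}-1)/2$. Consider the step function equal to $\sigma_+$ on a fraction $1/(1+\sqrt K)$ of the period and to $\sigma_-$ on the rest. It has mean zero, and for it the mean of $(1+2\sigma)/(1+\sigma)$ is $c(K)$.

By approximation, there are $m'\in(m,q)$ and a smooth $1$-periodic $\sigma$ of mean zero such that
$$\sigma_-<\sigma<\sigma_+,\qquad m'+(q-m')I<E,\qquad\text{where }I=\int_0^1\frac{1+2\sigma}{1+\sigma}\,dX .\tag{6.2}$$
Let $\Sigma$ be periodic with $\Sigma''=\sigma$.

**Step 2: The function $V$.** Choose $\zeta\in C_c^\infty(-\frac14,\frac14)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac18,\frac18]$. Choose an even $\omega\in C_c^\infty(\mathbb R)$ with $\omega''=1$ on $[-1,1]$ and $-K^{-1/2}\le\omega''\le1$ everywhere. Such an $\omega$ exists because every even test function with integral zero is the second derivative of an even test function.

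For a large integer $k$, define
$$V=k^{-2}\,\Sigma(kX)\,\zeta(Y)+k^{-4}\,\sigma(kX)\,\omega(k^2Y),\qquad|Y|\le\tfrac12,$$
and extend periodically in $Y$. Then
$$T=1+\sigma(kX)\big(\zeta(Y)+\omega''(k^2Y)\big)+O(k^{-2}).$$
For large $k$ the factor in parentheses lies in $[0,2]$. Since $1+2\sigma_\pm=K^{\pm1/2}$, the first part of (6.1) follows.

Put $Z=Y+V_Y$. We have
$$Z_Y=1+\sigma(kX)\,\omega''(k^2Y)+O(k^{-2})\ge\tfrac12-O(k^{-2}).$$
So $Y\mapsto Z$ is an increasing bijection of $[-\frac12,\frac12]$ for each $X$. For $|Y|\le k^{-2}$,
$$Z=(1+\sigma(kX))\,Y,\qquad T=1+2\sigma(kX)+O(k^{-2}).\tag{6.3}$$

**Step 3: The function $e$.** Let $\psi\in C_c^\infty(-\frac12,\frac12)$ be nonnegative with integral $1$. Put
$$e(t)=m'+(q-m')\,k^2\psi(k^2t),\qquad|t|\le\tfrac12,$$
and extend periodically. For $|Y|\le\frac12$,
$$T\,e(Z)=m'+m'\Delta V+(q-m')\varrho,\qquad\varrho:=T\,k^2\psi(k^2Z)\ge0 .$$
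Since $1+\sigma>\frac12$ and $Z$ is increasing, $\varrho$ is supported in $|Y|\le k^{-2}$. By (6.3), its integral over a period cell is $I_k=I+O(k^{-2})$.

**Step 4: The corrector.** Solve $\Delta W_0=\varrho-I_k$ on the torus. Write $W_0=W_1(Y)+W_2(X,Y)$, where $W_2$ has mean zero in $X$. Expand the periodic extension of $\varrho$ as $\sum_n\varrho_n(Y)\exp(2\pi inkX)$. Then
$$W_2=-\sum_{n\ne0}\frac{\exp(2\pi inkX)}{4\pi|n|k}\int_{\mathbb R}\exp\big(-2\pi|n|k\,|Y-Y'|\big)\,\varrho_n(Y')\,dY' .$$
Each $\varrho_n$ is supported within $k^{-2}$ of $\mathbb Z$ and has $L^1$ norm at most $I_k$ per period. Hence $W_2\to0$ in $C^2$ on $\frac18\le|Y|\le\frac12$ as $k\to\infty$.

The cell function $W=m'V+(q-m')(W_1+\zeta W_2)$ therefore satisfies
$$T\,e(Z)-\Delta W=m'+(q-m')I+o(1)$$
uniformly. By (6.2) this is less than $E$ for large $k$. Finally, subtract a constant to make $W$ negative. ∎

### 6.2. Proof of Theorem 2.8

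Fix $V,W,e,T$ from Lemma 6.1. Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$\theta=\kappa E,\qquad\nu=\kappa-\theta .$$
By (2.2),
$$\nu>0,\qquad\theta\ge-1-\alpha\ge-1,\qquad\kappa+\theta>0 .\tag{6.4}$$

**Step 1: The Hamiltonian.** Let $G$ be a periodic primitive of $e-q$, and put $\lambda=\varepsilon/(1+\max|G|)$. Define
$$\Theta(s)=\frac{s^{1-E}}{\lambda(1-E)},\qquad h(s)=s^q+\lambda\,\vartheta(s/s_0)\,s^{q-1+E}\,G(\Theta(s)).$$
Since $\Theta'(s)=1/(\lambda s^E)$, we have, uniformly in $s>0$,
$$\frac{h(s)}{s^q}=1+O(s_0^{E-1}),\qquad\frac{sh'(s)}{h(s)}=q+\vartheta(s/s_0)\big(e(\Theta(s))-q\big)+O(s_0^{E-1}).$$
Fix $s_0$ so large that $sh'>mh$ and $K^{-1/2}\le h(s)/s^q\le K^{1/2}$. Then Assumption 2.2 and assertion 1 hold. Moreover,
$$h'(s)=s^{q-1}\big(e(\Theta(s))+o(1)\big)\quad\text{as }s\to\infty .\tag{6.5}$$

**Step 2: Transplanting the cell.** Define the power functions
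$$S(t)=\kappa^{1/(q-1)}t^{-\kappa},\qquad U(t)=\frac{tS(t)}\gamma,\qquad Y(t)=\Theta(S(t)),\qquad\ell(t)=\frac1{|Y'(t)|}.$$
They satisfy
$$U'=-S,\qquad U''=\frac{\kappa S}t=t^\beta S^q,\qquad U''\ell=\lambda S^E=\text{const}\cdot t^{-\theta},\qquad\ell=\text{const}\cdot t^{1+\nu}.\tag{6.6}$$
From now on they are evaluated at $t=d(x)$. In particular $\nabla Y=\mathbf n/\ell$ and $\ell=o(d)$.

Since $N\ge2$, there are a nonempty open set $\Gamma\subset\partial\Omega$ and a function $\phi$, smooth near $\overline\Gamma$, whose tangential gradient has length $1$. One may take the geodesic distance from a nearby boundary point. Choose $\eta\in C_c^\infty(\Gamma)$ with $0\le\eta\le1$ and $\eta=1$ on a nonempty open set $\Gamma'$. We extend functions on $\partial\Omega$ to be constant along normals. Then $\nabla\phi\cdot\mathbf n=0$ and $|\nabla\phi|=1+O(d)$.

For a large integer $n$, let $\ell_n$ be the value of $\ell$ where $Y=n$. Given a cell function $\Phi$, define over $\Gamma$
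$$[\Phi](x)=\Phi\big(\phi(x)/\ell_n,\;Y(d(x))\big)\qquad\text{where }|Y(d(x))-n|\le\tfrac12 .$$
This function is smooth across the layers, because $\Phi$ does not depend on $X$ near half-integer values of $Y$.

On the $n$-th layer, $\ell/\ell_n\to1$ as $n\to\infty$. So for every power function $\varpi$ of $d$, the chain rule gives, uniformly as $d\to0$,
$$
\begin{aligned}
\nabla\big(\varpi\ell^2[\Phi]\big)&=\varpi\ell\,\big([\Phi_Y]\,\mathbf n+[\Phi_X]\,\nabla\phi+o(1)\big),\\
\Delta\big(\varpi\ell^2[\Phi]\big)&=\varpi\,\big([\Delta\Phi]+o(1)\big).
\end{aligned}\tag{6.7}
$$

**Step 3: The weight and the first solution.** Near $\partial\Omega$, put $\hat u=U+\eta\,U''\ell^2[V]$. By (6.6) and (6.7), $\hat u=(1+o(1))U$ and
$$
\begin{aligned}
\nabla\hat u&=S\,\mathbf n+\lambda S^E\big(\eta[V_Y]\,\mathbf n+\eta[V_X]\,\nabla\phi+o(1)\big),\\
\Delta\hat u&=U''\big(1+\eta[\Delta V]+o(1)\big).
\end{aligned}\tag{6.8}
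$$

Let $u_*$ be a large solution for the Hamiltonian $s^q$ and the weight $b_*$. It is smooth wherever $\nabla u_*\ne0$. Theorem 2.6 and the equation give
$$u_*=(1+o(1))U,\qquad\nabla u_*=S(\mathbf n+o(1)),\qquad\Delta u_*=(1+o(1))U'' .$$
For small $\delta>0$, set
$$u=\vartheta(d/\delta)\,u_*+\big(1-\vartheta(d/\delta)\big)\,\hat u,\qquad b=\frac{\Delta u-au+f}{h(|\nabla u|)},$$
with $b=b_*$ at critical points of $u$.

In $\{d>2\delta\}$ we have $b=b_*|\nabla u_*|^q/h(|\nabla u_*|)$, which equals $b_*$ wherever $|\nabla u_*|<s_0$. So $b$ is smooth there, and $K^{-1/2}\le b/b_*\le K^{1/2}$.

In $\{d<3\delta\}$, with errors uniform as $\delta\to0$, we have $\nabla u=S(\mathbf n+o(1))\ne0$ and $au-f=o(U'')$. Derivatives of the cutoff contribute $o(U'')$ to $\Delta u$. Hence
$$b/d^\beta=1+\big(1-\vartheta(d/\delta)\big)\,\eta\,[\Delta V]+o(1).\tag{6.9}$$
The main term is a convex combination of $1$ and $[T]$. By (6.1), we can fix $\delta$ so that $K^{-1/2}\le b/b_*\le K^{1/2}$ in all of $\Omega$.

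Thus $b$ satisfies Assumption 2.3, and $u$ solves (1.1). Since $u/U\to1$, Theorem 2.6 shows that $b$ has boundary mean $1$ and that all large solutions satisfy (2.1). It remains to find other solutions.

**Step 4: A localized perturbation.** Choose $\chi_0\in C_c^\infty(\Gamma')$ with $0\le\chi_0\le1$ and $\max\chi_0=1$. Put $\chi=\chi_0^p$, where $p\ge4\kappa$ is an integer. For $M\ge1$ and $0<\delta_1<\min\{\delta,1\}$, define in $\{d\le\delta_1\}$
$$\Psi=1+M\int_d^{\delta_1}t^{-\theta}\,dt,\qquad\widetilde\Psi=\Psi+\kappa M d^{-\theta-1}\ell^2[W],\qquad w=\chi\widetilde\Psi-1 .$$
Let $D=\{d<\delta_1,\ w>0\}$. Since $W<0$, we have $w<0$ on $\{d=\delta_1\}$. Hence $w=0$ on $\partial D\cap\Omega$. The set $D$ is nonempty, because on a normal where $\chi=1$ and for small $d$,
$$w\ge M\int_d^{2d}t^{-\theta}dt-CMd^{1-\theta+2\nu}>0 .$$

In the rest of this step and in Step 5, $C$ and $O(\cdot)$ are independent of $M$ and $\delta_1$, while $C_M$ may depend on $M$. The symbol $o(\cdot)$ refers to uniform convergence on $D$ as $\delta_1\to0$, with $M$ fixed. We measure all terms against
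$$Q=M\chi\,d^{-\theta-1}.$$

In $D$ we have $0<\widetilde\Psi\le\Psi$ and $\chi\Psi>1$. Therefore
$$|\nabla\chi|+|\Delta\chi|\le C\chi_0^{p-2}\le C\chi\,\Psi^{2/p}.\tag{6.10}$$
Put $J=\Psi^{1+2/p}$. Then
$$\Psi^{2/p}\le C_Md^{-1/2},\qquad J\le C_M\big(1+d^{1/2-\theta}\big),\qquad d^{\theta+1}J\le1+o(1).\tag{6.11}$$
The first two bounds follow from $p\ge4\kappa$ and $\theta<\kappa$, on treating $\theta<1$, $\theta=1$ and $\theta>1$ separately. The third follows from the second if $\theta>-1$, and from $\Psi\le1+M\delta_1^2$ if $\theta=-1$.

By (6.7),
$$\nabla\widetilde\Psi=Md^{-\theta}(\mathbf n+o(1)),\qquad\Delta\widetilde\Psi=Md^{-\theta-1}\big(\theta+\kappa[\Delta W]+o(1)\big).$$
Estimates (6.10) and (6.11) give $|\nabla\chi||\nabla\widetilde\Psi|=o(Q)$ and $\widetilde\Psi|\Delta\chi|\le(C/M+o(1))Q$. Consequently,
$$\Delta w\ge Q\big(\theta+\kappa[\Delta W]-C/M-o(1)\big),\tag{6.12}$$
$$\nabla w=Qd\,(\mathbf n+o(1))+\mathbf t,\qquad\mathbf t:=\widetilde\Psi\nabla\chi\perp\mathbf n,\qquad|\mathbf t|\le C\chi J .\tag{6.13}$$
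Finally, $w\le\chi(\Psi-1)$ and $\alpha+\theta+1\ge0$, so
$$\frac{aw}Q\le Cd^{\alpha+\theta+1}\int_d^{\delta_1}t^{-\theta}dt\le C\int_0^{\delta_1}t^{\alpha+1}dt=o(1).\tag{6.14}$$

**Step 5: The subsolution inequality.** In $D$ we have $u=\hat u$ and $\eta=1$, so (6.8) gives $b=d^\beta([T]+o(1))$. For $0\le\tau\le M^{-2}$, let $\mathbf p_\tau=\nabla u+\tau\nabla w$. By (6.8) and (6.13),
$$\mathbf p_\tau\cdot\mathbf n=S+\lambda S^E\big([V_Y]+O(1/M)+o(1)\big).$$
The tangential part of $\mathbf p_\tau$ has length at most $C_M(1+d^{-\theta})$. By (6.4), this length is $o(S)$, and its square divided by $S$ is at most $C_M(d^\kappa+d^{\kappa-2\theta})=o(d^{-\theta})$. So $|\mathbf p_\tau|$ has the same expansion as $\mathbf p_\tau\cdot\mathbf n$. Since $\Theta'(s)=1/(\lambda s^E)$, it follows that
$$\Theta(|\mathbf p_\tau|)=Y+[V_Y]+O(1/M)+o(1).$$
Using (6.5), the Lipschitz continuity of $e$, and $d^\beta S^{q-1}=\kappa/d$, we obtain
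$$b\,h'(|\mathbf p_\tau|)=\frac\kappa d\Big(\big[T\,e(Y+V_Y)\big]+O(1/M)+o(1)\Big).\tag{6.15}$$

Next, (6.4), (6.11) and (6.13) give
$$\frac{|\mathbf p_\tau\cdot\mathbf t|}{|\mathbf p_\tau|\,Qd}\le C_M\big(d^{\kappa+\theta}+d^\kappa\big)\big(1+d^{1/2-\theta}\big)=o(1).$$
Hence
$$\frac{\mathbf p_\tau}{|\mathbf p_\tau|}\cdot\nabla w=Qd\,(1+o(1)).\tag{6.16}$$

Combining (6.12) and (6.14)–(6.16), and recalling that $\theta=\kappa E$, we find
$$
\begin{aligned}
\frac{\partial}{\partial\tau}\mathcal L(u+\tau w)&=-\Delta w+b\,h'(|\mathbf p_\tau|)\frac{\mathbf p_\tau}{|\mathbf p_\tau|}\cdot\nabla w+aw\\
&\le\kappa Q\Big(\big[T\,e(Y+V_Y)-\Delta W\big]-E+\frac CM+o(1)\Big).
\end{aligned}
$$
By (6.1) and periodicity, $T\,e(Y+V_Y)-\Delta W-E$ is bounded above by a negative constant. Fix $M$ large and then $\delta_1$ small. The right side is then negative. Since $\mathcal Lu=0$,
$$\mathcal L(u+M^{-2}w)<0\quad\text{in }D .\tag{6.17}$$

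**Step 6: Uncountably many solutions.** Fix $x_0\in D$ and $0\le t\le M^{-2}w(x_0)$. For small $\rho>0$ and $k\ge0$, let $z_{\rho,k}$ solve $\mathcal Lz=0$ in $\Omega_\rho$ with $z=u+k$ on $\partial\Omega_\rho$. By (F1), $z_{\rho,0}=u$, and $z_{\rho,k}$ is nondecreasing and $1$-Lipschitz in $k$.

For large $k$ we have $z_{\rho,k}\ge u+M^{-2}w$ on $\partial(D\cap\Omega_\rho)$. By (6.17) and (F1), this inequality also holds at $x_0$. So there is $k(\rho)\geq 0$ with
$$z_{\rho,k(\rho)}(x_0)=u(x_0)+t .$$
Lemma 3.1 gives $u\le z_{\rho,k(\rho)}\le C(d-\rho)^{-\gamma}$. By (F2), a subsequence converges as $\rho\to0$ to a solution $u^t\ge u$ in $\Omega$, with $u^t(x_0)=u(x_0)+t$. Each $u^t$ is a large solution, and different values of $t$ give different solutions. ∎

## 7. Conclusion

Under Assumptions 2.1–2.3, we have answered the two questions of Section 1.2.

- Convexity of $h$ is not needed when $N=1$ or when $b/d^\beta$ converges at the boundary. For general weights it can be weakened to monotonicity of $h(s)/s$. When $N\ge2$, it cannot be weakened to monotonicity of $h(s)/s^m$ for any $m<1$.
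- For $N\ge2$ and weights with a boundary mean, the curve $\mathcal E(m,K)=1$ separates guaranteed uniqueness from possible nonuniqueness. In particular, exact leading asymptotics for $u$ and $\nabla u$ do not determine a large solution.

Three cases are not decided here:

1. **The critical curve** $\mathcal E(m,K)=1$ itself.
2. **Weights without a boundary mean.** For $m<1$, Theorem 2.8 bounds the critical ratio $b_2/b_1$ from above, but we have not shown that this bound is optimal in the larger class.
3. **Logarithmic blow-up**, that is, $(q,\beta)=(2,0)$.
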